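# How much total variation can be saved in the exact control of a linear mechanical system?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exact control is usually selected by minimizing a quadratic cost $\int_0^T\alpha|u|^2+\beta|\dot u|^2$. Destuynder and Liberge proposed adding the total variation of the control to this cost. We determine how large the benefit can be for linear controllable systems with constant coefficients, $N$ degrees of freedom and at most $N$ unconstrained controls. The variation of the quadratic control is at most $CN^{3/2}$ times that of any exact control. Here $C$ is an absolute constant, independent of the matrices, which may be unstable, and of the horizon, the weights and the data. The order $N^{3/2}$ is optimal when $\alpha>0$. When $\alpha=0$, the best factor for one control is asymptotic to $\frac4\pi N\ln N$. The same asymptotic law gives the worst loss of the minimum-energy control in fuel and in amplitude. The quadratic control is also within a factor depending only on $N$ of the best fatigue load, for all convex damage laws at once. In contrast, adding the variation to the cost can multiply the amplitude and the power-law fatigue damage by an arbitrarily large factor, even for one oscillator. The main tool is a sharp estimate for orthogonal projections onto sums of exponentials on an arbitrary interval.

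## 1. Introduction

A controllable mechanical system can be brought to rest by infinitely many controls. The classical choice minimizes a quadratic cost, as in the Hilbert Uniqueness Method (HUM) [13]. It is linear in the data and only requires the inversion of a Gramian matrix. Destuynder and Liberge [6] add the total variation to the cost, in order to reduce the work and the fatigue of the actuators. The problem becomes nonlinear and non-differentiable. Their computations on three systems with two degrees of freedom show a visible reduction of the variation. Controls of minimal measure norm go back at least to Neustadt [15], and penalizations by the variation are studied in [4, 5].

These works do not tell how much the non-smooth strategy can gain over the classical one. Since the Gramian can be arbitrarily ill-conditioned, one might expect the gain to be unbounded. For linear controllable systems with constant coefficients and $N$ degrees of freedom, we obtain the following answer.

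1. The gain is $O(N^{3/2})$, uniformly in the system, the horizon, the weights and the data. This order is attained whenever the quadratic cost contains $|u|^2$.
2. If the quadratic cost contains only $|\dot u|^2$, the largest gain for one control is $(\frac4\pi+o(1))N\ln N$. This is also the largest ratio between the $L^1$ or $L^\infty$ norm of the HUM control and the least possible value.
3. The quadratic control is nearly optimal for fatigue. The control of [6] has no such guarantee.

Everything rests on the $L^1$ norm of the orthogonal projection onto an $n$-dimensional space of exponential sums. We show that its supremum over all exponents and intervals is asymptotic to $\frac2\pi n\ln n$ (the lower bound is written for even $n$).

The closest earlier results concern decaying exponentials on a half-line. There the Hankel operator estimates of Boyd and Doyle [2] and of Glover, Curtain and Partington [8] readily give $O(n^2)$ in the scalar case. On a bounded interval, Borwein and Erdélyi [1] proved pointwise bounds independent of the exponents (see also [7]), which control the diagonal of the projection kernel. Shadrin's theorem [17] is an analogue for splines, with knots in place of exponents. The Kadec–Snobar theorem [11] provides, for one given norm, some linear control law within a factor $O(\sqrt N)$ of the optimum, but it says nothing about the quadratic law. We know of no earlier bound for that law which is uniform in the system and the horizon.

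Section 2 describes the model. Section 3 states the comparison theorems and proves the upper bounds. Three examples follow: a single oscillator in Section 4, and two extremal families in Sections 5 and 6. The Appendix constructs a filter used in the last family.

## 2. The mechanical model and its exact controls

The state $X(t)\in\mathbb R^N$ and the control $u(t)\in\mathbb R^p$, with $1\le p\le N$, satisfy

$$\mathcal M\ddot X+\mathcal C\dot X+\mathcal KX=\mathcal F+\mathcal Bu,\qquad X(0)=X_0,\quad \dot X(0)=X_1. \tag{1}$$

The matrices are real and constant, and $\mathcal M$ is symmetric positive definite. No sign or symmetry is required of $\mathcal C$ or $\mathcal K$. The *data* are $X_0$, $X_1$ and $\mathcal F\in L^2(0,T;\mathbb R^N)$. A control $u\in L^2(0,T;\mathbb R^p)$ is *exact* if $X(T)=\dot X(T)=0$. We write $|\cdot|$ for the Euclidean norm of vectors and the Frobenius norm of matrices, $\|\cdot\|_q$ for the $L^q$ norm, and $(\cdot,\cdot)$ for the $L^2$ scalar product.

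The adjoint space is

$$E=\{\mathcal B^\top Q:\ \mathcal M\ddot Q-\mathcal C^\top\dot Q+\mathcal K^\top Q=0\}.$$

We assume throughout that (1) is controllable, which means that $\dim E=2N$. Integration by parts shows that if $v$ is exact, then the set of exact controls is $v+E^\perp$. Conversely, every $v\in L^2$ is exact for some data with $\mathcal F=0$, obtained by solving (1) backwards.

Controls are extended by zero outside $[0,T]$. The *variation* $V(u)$ is the total mass on $\mathbb R$ of the distributional derivative of $u$. Thus

$$V(u)=|u(0)|+\|\dot u\|_1+|u(T)|\qquad\text{for }u\in W^{1,1}(0,T).$$

We denote by $V_*$ the infimum of $V$ over the exact controls.

**Remark 1.** Contracting time towards $T/2$ and mollifying, we can approximate any $v\in L^2$ by functions $v_k\in C_c^\infty(0,T)$ with $V(v_k)\le V(v)$ and $\|v_k\|_\infty\le\|v\|_\infty$. A correction tending to zero in a fixed finite-dimensional subspace of $C_c^\infty(0,T)$ puts $v_k$ in $v+E^\perp$. Hence the exact controls in $C_c^\infty(0,T)$ are $L^2$-dense among all exact controls, and they give the same infimum $V_*$. □

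**Definition 2.1.** An *exponential space* is a finite-dimensional real space of smooth functions $\mathbb R\to\mathbb R^p$ which is invariant under translations. □

Such a space is invariant under differentiation. Its elements are therefore analytic, and are determined by their restrictions to $[0,T]$. The adjoint space is an exponential space.

**Remark 2.** Every scalar exponential space of dimension $2N$ is the adjoint space of a controllable system (1) with $p=1$. Indeed, it is the kernel of $\prod_{j=1}^N\chi_j(-\partial_t)$ for some real monic quadratic polynomials $\chi_j$. Consider the chain

$$\chi_1(\partial_t)x_1=u,\qquad \chi_j(\partial_t)x_j=x_{j-1}\quad(2\le j\le N).$$

Its adjoint equations are $\chi_j(-\partial_t)Q_j=Q_{j+1}$, with $Q_{N+1}=0$. So $\mathcal B^\top Q=Q_1$ runs through the given kernel. □

## 3. The comparison problem

### 3.1. The quadratic strategy and the non-smooth strategy

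Let $\alpha\ge0$, $\beta>0$ and $\gamma\ge0$. We denote by $u_\gamma$ the unique exact control in $H_0^1(0,T;\mathbb R^p)$ which minimizes

$$\int_0^T\alpha|u|^2+\beta|\dot u|^2+2\gamma|\dot u|. \tag{2}$$

For $\gamma>0$ this is the control of [6]. We use only its definition, and none of the estimates of that paper. We call $u_0$ the *quadratic control*. For $u_0$ we also allow $\beta=0<\alpha$. The minimum is then taken in $L^2$, and $u_0$ is the HUM control.

Comparing the cost of $u_\gamma$ with that of $u_0$, and then with that of any smooth exact control, gives

$$V_*\le V(u_\gamma)\le V(u_0),\qquad \lim_{\gamma\to\infty}V(u_\gamma)=V_*. \tag{3}$$

So $V(u_0)/V_*$ is exactly the supremum of the gains obtainable by tuning $\gamma$. Set

$$\Lambda_n=\frac2\pi\,n\ln n+9n.$$

**Theorem 3.1.** *Let (1) be controllable and let $n=2N+p$. For every $T>0$, all data and every exact control $v$, the following hold.*

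*(i) For all $\alpha,\beta\ge0$, not both zero,*
$$V(u_0)\le 26\,n^{3/2}\,V(v),\qquad \|u_0\|_\infty\le62\,n^{3/2}\,\|v\|_\infty .$$

*(ii) If $\alpha=0$, then $V(u_0)\le\Lambda_{n}V(v)$.*

*(iii) If $\beta=0$, then $\|u_0\|_q\le\Lambda_{2N}\|v\|_q$ for $q=1$ and $q=\infty$.* □

Let $G_N(\alpha,\beta)$ be the least constant $G$ such that $V(u_0)\le G\,V_*$ for all controllable systems with $N$ degrees of freedom and $p=1$, all $T$ and all data. Let $G_N^{(q)}$ be the least constant which can replace $\Lambda_{2N}$ in (iii), over the same class.

**Theorem 3.2.** *The following hold as $N\to\infty$.*

*(i) If $\alpha>0$ and $\beta\ge0$, then for $N$ large enough*
$$\tfrac12N^{3/2}\le G_N(\alpha,\beta)\le26\,(2N+1)^{3/2}.$$

*(ii) If $\beta>0$, then $G_N(0,\beta)=\frac4\pi N\ln N+O(N\ln\ln N)$.*

*(iii) For $q=1$ and $q=\infty$, $G_N^{(q)}=\frac4\pi N\ln N+O(N\ln\ln N)$.* □

The upper bounds in Theorem 3.2 follow from Theorem 3.1. The lower bounds are proved in Sections 5 and 6.

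### 3.2. The displacement method applied to an exponential space

In this subsection $E$ is any exponential space, $n\ge1$ is its dimension, and $P$ is the orthogonal projection of $L^2(0,T;\mathbb R^p)$ onto $E$. We express the kernel of $P$ through its boundary values, as in the Gohberg–Semencul formula [9] and the theory of displacement structure [10].

#### 3.2.1. Notation and an identity for the dimension

Let $\Phi(t)$ be the $p\times n$ matrix whose columns form an orthonormal basis of $E$. The kernel of $P$ and its boundary values are

$$K(t,s)=\Phi(t)\Phi(s)^\top,\qquad a(t)=K(t,T),\qquad b(t)=K(t,0).$$

We have $\dot\Phi=\Phi D$ for a constant matrix $D$. Integrating the derivative of $\Phi^\top\Phi$ gives $D+D^\top=\Phi(T)^\top\Phi(T)-\Phi(0)^\top\Phi(0)$. Hence

$$(\partial_t+\partial_s)K(t,s)=a(t)a(s)^\top-b(t)b(s)^\top. \tag{4}$$

For $0\le\tau\le T-s$, it follows that

$$K(s+\tau,s)=b(\tau)-\int_0^sb(\tau+r)b(r)^\top dr+\int_0^sa(\tau+r)a(r)^\top dr. \tag{5}$$

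Put

$$d(t)=\min(t,T-t),\qquad n_a=\int_0^T(T-r)|a(r)|^2dr,\qquad n_b=\int_0^Tr\,|b(r)|^2dr.$$

**Lemma 3.3.** *We have $n_a+n_b=n$ and $\operatorname{tr}K(t,t)\le n/d(t)$.* □

*Proof.* By orthonormality, $\operatorname{tr}K(T,T)=\int_0^T|a|^2$. By (4), the derivative of $\operatorname{tr}K(t,t)$ is $|a|^2-|b|^2$. Therefore

$$\operatorname{tr}K(t,t)=\int_0^t|a|^2+\int_t^T|b|^2.$$

The left side has integral $n$ over $[0,T]$, and the right side has integral $n_a+n_b$. The right side is also at most $n_a/(T-t)+n_b/t$. ∎

The second assertion is a vector form of the pointwise estimate of [1].

#### 3.2.2. From a weighted $L^2$ norm to the $L^1$ norm

The next lemma adapts the Hankel operator argument of [2, 8] to a bounded interval.

**Lemma 3.4.** *Every $f\in E$ satisfies $\|f\|_1\le2\sqrt n\,\big(\int_0^Td\,|f|^2\big)^{1/2}$.* □

*Proof.* Consider the operator from $L^2(0,T/2;\mathbb R)$ to $L^2(0,T/2;\mathbb R^p)$ with kernel $f(x+y)$. Its rank is at most $n$, because $f(\cdot+y)\in E$. Its singular value decomposition reads

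$$f(x+y)=\sum_j\sigma_j\varphi_j(x)\psi_j(y),\qquad \sum_j\sigma_j^2=\iint|f(x+y)|^2dx\,dy=\int_0^Td\,|f|^2.$$

There are at most $n$ terms. The singular functions are continuous, so the first equality holds everywhere. Taking $y=x$ gives

$$\|f\|_1=2\int_0^{T/2}|f(2x)|\,dx\le2\sum_j\sigma_j\le 2\sqrt n\,\Big(\sum_j\sigma_j^2\Big)^{1/2}.\qquad∎$$

Lemmas 3.3 and 3.4 imply that, for $\xi\in\mathbb R^p$,

$$\|a\xi\|_1\le2n|\xi|,\qquad\|b\xi\|_1\le2n|\xi|. \tag{6}$$

#### 3.2.3. Partial Fourier integrals of the boundary kernel

Set

$$\Sigma_s(\omega)=I-\int_0^sb(r)e^{-i\omega r}dr,\qquad h=\frac{\ln n+6}{\pi}>1,\qquad s_*=\frac{T}{2(h+1)(nh+1)}.$$

**Lemma 3.5.** *For every real $\omega$, the operator norm of $\Sigma_s(\omega)$ satisfies*

*(a) $\|\Sigma_s(\omega)\|_{op}\le\frac32\sqrt{n+1}$ if $0<s\le T$;*

*(b) $\|\Sigma_s(\omega)\|_{op}\le h+2$ if $0<s\le s_*$.* □

*Proof.* On $L^2(0,T)$ define

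$$Wg(t)=g(t)-\int_0^tb(t-r)g(r)\,dr,\qquad Ug(t)=\int_0^ta(t-r)g(r)\,dr.$$

Then $WW^*-I=UU^*-P$. Indeed, both sides are self-adjoint integral operators, and by (5) their kernels agree below the diagonal. For $R<T$, the Cauchy–Schwarz inequality gives

$$\Big(\int_0^R|a|\Big)^2\le\frac{n_aR}{T-R}. \tag{7}$$

If $g$ is supported in $[0,R]$, Young's inequality therefore yields

$$\|W^*g\|_2^2\le\|g\|_2^2+\|U^*g\|_2^2\le\Big(1+\frac{n_aR}{T-R}\Big)\|g\|_2^2.$$

Let $0<L\le R$, and let $\xi,\eta$ be complex unit vectors. Take $g=e^{i\omega t}\mathbf 1_{[0,R]}\eta$ and pair $W^*g$ with $e^{i\omega t}\mathbf 1_{[0,L]}\xi$. After division by $L$ we obtain

$$\Big\|I-\int_0^R\min\Big(1,\frac{R-r}L\Big)b(r)e^{-i\omega r}dr\Big\|_{op}^2\le\frac RL\Big(1+\frac{n_aR}{T-R}\Big). \tag{8}$$

(a) Take $L=R=s/2$. The matrix in (8) has norm at most $\sqrt{1+n_a}$. It differs from $\Sigma_s(\omega)$ by at most

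$$\int_0^s\min(2r/s,1)\,|b(r)|\,dr\le\sqrt{(\tfrac12+\ln2)\,n_b}.$$

The sum of these two bounds is at most $\sqrt{(\frac32+\ln2)(n+1)}\le\frac32\sqrt{n+1}$.

(b) Take $L=2hs$ and $R=2(h+1)s$. Then $R/L=1+1/h$ and $nR/(T-R)\le1/h$. The matrix in (8) thus has norm at most $1+1/h$ for every $\omega$. It is the Fourier transform of a matrix measure $\nu$ on $[0,R]$, which equals $I\delta_0-b(r)dr$ on $[0,2s]$.

Let $\chi$ be the continuous function equal to $1$ on $[0,s]$, equal to $0$ outside $[-s,s+s/n]$, and affine on the two remaining intervals. The $L^1$ norm of $\hat\chi$ does not depend on $s$. For $s=1$,

$$|\hat\chi(\omega)|\le2,\qquad|\omega\hat\chi(\omega)|\le\min(1,2/|\omega|)+\min(1,2n/|\omega|).$$

Using the first bound for $|\omega|\le1$ and the second elsewhere, we find

$$\frac1{2\pi}\int_{\mathbb R}|\hat\chi|\le\frac{2+(1+\ln2)+(1+\ln2n)}\pi\le h.$$

Consequently $\widehat{\chi\nu}=\frac1{2\pi}\hat\chi*\hat\nu$ has norm at most $h+1$. It differs from $\Sigma_s$ by at most

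$$\int_s^{s+s/n}|b|\le\sqrt{n_b\ln(1+1/n)}\le1.\qquad∎$$

#### 3.2.4. The norms of the projection

Put $\Theta_n=\Lambda_n+3(2n+1)\sqrt{n+1}$.

**Theorem 3.6.** *For every exponential space of dimension $n$, every $p$ and every $T>0$,*

$$\|Pv\|_1\le\Lambda_n\|v\|_1,\qquad\|Pv\|_\infty\le\Lambda_n\|v\|_\infty,\qquad V(Pv)\le\Theta_nV(v).\qquad\square$$

*Proof.* The second inequality follows from the first by duality. For the first, it suffices to show that $f=K(\cdot,s)\xi$ satisfies $\|f\|_1\le\Lambda_n$ whenever $0<s<T$ and $|\xi|=1$. The reflection $t\mapsto T-t$ transforms $E$ into another exponential space, so we may assume $s\le T/2$. By Lemma 3.3,

$$\|f\|_2^2=\xi^\top K(s,s)\xi\le n/s.$$

If $s\ge s_*$, then $\|f\|_1\le\sqrt{nT/s_*}\le\sqrt2\,n(h+1)\le\Lambda_n$.

Suppose now that $s<s_*$. By (5), $f(s+\tau)=g_b(\tau)+g_a(\tau)$ on $[0,T-s]$, where

$$g_b(\tau)=b(\tau)\xi-\int_0^sb(\tau+r)b(r)^\top\xi\,dr,\qquad g_a(\tau)=\int_0^sa(\tau+r)a(r)^\top\xi\,dr.$$

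For $0\le\sigma\le T-s$, put $b_\sigma=b\,\mathbf 1_{[\sigma,T]}$. In the formula for $g_b$, replace $b(\tau)$ and $b(\tau+r)$ by $b_\sigma(\tau)$ and $b_\sigma(\tau+r)$. The resulting function on $\mathbb R$ agrees with $g_b$ on $[\sigma,T-s]$, and its Fourier transform is $\hat b_\sigma(\omega)\Sigma_s(\omega)^*\xi$. Plancherel's theorem and Lemma 3.5(b) give

$$\int_\sigma^{T-s}|g_b|^2\le(h+2)^2\int_\sigma^T|b|^2.$$

Integrating in $\sigma$, we get

$$\int_0^{T-s}\tau\,|g_b(\tau)|^2d\tau\le(h+2)^2n_b.$$

For $g_a$, note that $T-s-\tau\le T-(\tau+r)$ when $r\le s$. Minkowski's inequality and (7) give

$$\int_0^{T-s}(T-s-\tau)|g_a(\tau)|^2d\tau\le n_a\Big(\int_0^s|a|\Big)^2\le n_a.$$

We have $d\le s$ on $[0,s]$, and $d(s+\tau)\le s+\min(\tau,T-s-\tau)$. Hence

$$\int_0^Td\,|f|^2\le s\|f\|_2^2+\big((h+2)\sqrt{n_b}+\sqrt{n_a}\big)^2\le n\big(2+(h+2)^2\big)\le n\big(h+\tfrac52\big)^2.$$

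Lemma 3.4 now gives $\|f\|_1\le2n(h+\frac52)\le\Lambda_n$.

For the variation, Remark 1 allows us to take $v\in C_c^\infty(0,T)$. By (4) and integration by parts,

$$\frac d{dt}Pv=P\dot v+a\,(Pv)(T)-b\,(Pv)(0),\qquad (Pv)(0)=\int_0^T\Sigma_s(0)^\top\dot v(s)\,ds.$$

Lemma 3.5(a) gives $|(Pv)(0)|\le\frac32\sqrt{n+1}\,V(v)$. By reflection, the same bound holds at $T$. Using (6), we conclude that

$$V(Pv)\le\Lambda_nV(v)+(2n+1)\big(|(Pv)(0)|+|(Pv)(T)|\big)\le\Theta_nV(v).\qquad∎$$

**Remark 3.** Translation invariance cannot be dropped. The projection onto the line spanned by a general function $f$ has $L^1$ norm $\|f\|_1\|f\|_\infty/\|f\|_2^2$, which can be arbitrarily large. □

### 3.3. Proof of Theorem 3.1

Let $E$ be the adjoint space again, and let $n=2N+p\ge3$. For $v\in L^2$, denote by $\Pi v$ the quadratic control in $v+E^\perp$. The operator $\Pi$ is linear and depends only on the scalar products of $v$ with $E$. It is therefore continuous and of finite rank, and $u_0=\Pi v$ for every exact $v$.

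The quotients $\Lambda_n/n^{3/2}$ and $\Theta_n/n^{3/2}$ decrease with $n$. Evaluating them at $n=3$ gives $\Lambda_n\le6n^{3/2}$ and $\Theta_n\le14n^{3/2}$.

If $\beta=0$, then $\Pi=P$, and Theorem 3.6 gives (i) and (iii).

Let $\beta>0$ and $\kappa=\sqrt{\alpha/\beta}$. By Remark 1 it suffices to estimate $u_0=\Pi v$ for $v\in C_c^\infty(0,T)$. The space

$$E_\kappa=\{g:\ \kappa g-\dot g\in E\}$$

is an exponential space of dimension $n$. Let $P_\kappa$ be its orthogonal projection.

On $H_0^1$ the quadratic cost equals $\beta\|\dot u+\kappa u\|_2^2$. The map $u\mapsto\dot u+\kappa u$ is a bijection from $H_0^1$ onto the orthogonal complement of the subspace $e^{\kappa t}\mathbb R^p$ of $E_\kappa$. Moreover $(\dot u+\kappa u,g)=(u,\kappa g-\dot g)$. This map therefore sends $H_0^1\cap(v+E^\perp)$ onto $\dot v+\kappa v+E_\kappa^\perp$. It follows that

$$\dot u_0+\kappa u_0=P_\kappa(\dot v+\kappa v). \tag{9}$$

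For $\kappa=0$, this identity and Theorem 3.6 prove (ii).

In general, let $Z$ be convolution with $e^{-\kappa t}\mathbf 1_{t>0}$. By (9),

$$u_0=ZP_\kappa\dot v+\kappa ZP_\kappa v\qquad\text{on }[0,T].$$

The operator $\kappa Z$ is either zero or convolution with a probability density. It does not increase the variation, the $L^1$ norm or the $L^\infty$ norm. Since $\frac d{dt}Zg=g-\kappa Zg$, we obtain

$$V(u_0)=\|\dot u_0\|_1\le2\|P_\kappa\dot v\|_1+V(P_\kappa v)\le(2\Lambda_n+\Theta_n)V(v)\le26n^{3/2}V(v).$$

Finally, put $y(t)=\int_0^tP_\kappa\dot v$. For a unit vector $\xi$, integration by parts and Theorem 3.6 give

$$|\xi\cdot y(t)|=\big|\big(\dot v,P_\kappa(\mathbf 1_{[0,t]}\xi)\big)\big|\le2\Theta_n\|v\|_\infty.$$

Since $ZP_\kappa\dot v=y-\kappa Zy$ on $[0,T]$, we get $\|u_0\|_\infty\le(4\Theta_n+\Lambda_n)\|v\|_\infty\le62n^{3/2}\|v\|_\infty$. ∎

### 3.4. Consequences for fatigue

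For $c\ge0$, the truncated variation [14] of $u$ is

$$V_c(u)=\sup_{t_0<\dots<t_k}\ \sum_i\big(|u(t_{i+1})-u(t_i)|-c\big)_+,$$

where the $t_i$ range over $\mathbb R$. A convex nondecreasing damage law vanishing at $0$ can be written $\phi(r)=\int_{[0,\infty)}(r-c)_+\,d\nu(c)$ with $\nu\ge0$. We define the damage by

$$D_\phi(u)=\int_{[0,\infty)}V_c(u)\,d\nu(c).$$

For scalar signals this expresses the Palmgren–Miner rule with rainflow counting (see [3] for the relation between rainflow damage and variation). Only the definition is used below. The power law $\phi(r)=r^\rho$, with $\rho>1$, corresponds to $d\nu=\rho(\rho-1)c^{\rho-2}dc$. Its damage $D_\rho$ is homogeneous of degree $\rho$.

**Theorem 3.7.** *Let (1) be controllable and put $\Gamma=62(2N+p)^{3/2}$. For all weights, horizons and data, every bounded exact control $v$ and every convex damage law $\phi$,*

$$D_\phi\big(u_0/(4\Gamma)\big)\le D_\phi(v).$$

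*In particular $D_\rho(u_0)^{1/\rho}\le4\Gamma\,D_\rho(v)^{1/\rho}$ for all $\rho>1$.* □

*Proof.* It suffices to prove that $V_c(\Pi v/(4\Gamma))\le V_c(v)$ for each $c$. For $c=0$ this follows from Theorem 3.1. Contracting time and mollifying do not increase $V_c$, which is also lower semicontinuous under pointwise convergence. We may thus assume that $v\in C_c^\infty(0,T)$ and $c>0$.

Let $t_0=0$, and let $t_{i+1}$ be the first time after $t_i$ at which $|v-v(t_i)|=2c$. This construction stops at some $t_k\le T$, and $kc\le V_c(v)$. Let $w$ equal $v(t_i)$ on $[t_i,t_{i+1})$ and $v(t_k)$ on $[t_k,T]$. Then

$$V(w)\le4kc\le4V_c(v),\qquad\|v-w\|_\infty\le2c.$$

By Theorem 3.1, every increment of $\Pi(v-w)$ has norm at most $4\Gamma c$. Hence

$$V_{4\Gamma c}(\Pi v)\le V(\Pi w)\le4\Gamma\,V_c(v).$$

Dividing by $4\Gamma$ gives the claim. ∎

### 3.5. A closed-loop version

Take $\mathcal F=0$, and regard $z=(X,\dot X,u)$ as the state and $\dot u$ as the input. Then (1) becomes a controllable system $\dot z=\mathcal Az+\mathcal D\dot u$. Let $(\mathcal H,\mathcal A)$ be detectable, and let $\mathcal S$ be the stabilizing solution of

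$$\mathcal A^\top\mathcal S+\mathcal S\mathcal A-\mathcal S\mathcal D\mathcal D^\top\mathcal S+\mathcal H^\top\mathcal H=0.$$

**Corollary 3.8.** *For every initial state, the cost $\int_0^\infty(|\mathcal Hz|^2+|\dot u|^2)^{1/2}dt$ of the feedback $\dot u=-\mathcal D^\top\mathcal Sz$ is at most $\Lambda_{2N+p}$ times its infimum over all inputs $\dot u\in L^1$.* □

*Proof.* The outputs $y_\zeta=(\mathcal H\zeta,-\mathcal D^\top\mathcal S\zeta)$ of the closed-loop trajectories $\zeta$ form an exponential space of decaying functions, of dimension at most $2N+p$. Its projection kernels on $[0,T]$ converge pointwise as $T\to\infty$. By Fatou's lemma, the $L^1$ bound of Theorem 3.6 holds on $(0,\infty)$.

Let $z$ be any trajectory whose output $y=(\mathcal Hz,\dot u)$ is integrable. By detectability, $z$ is bounded. The Riccati equation gives $\frac d{dt}(z^\top\mathcal S\zeta)=-y\cdot y_\zeta$. Thus $\int_0^\infty y\cdot y_\zeta=z(0)^\top\mathcal S\zeta(0)$ depends on $z$ only through $z(0)$. The closed-loop output issued from $z(0)$ is therefore the projection of $y$. ∎

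## 4. A simple model: one oscillator

The proof of Theorem 3.7 uses the bounds on both the variation and the amplitude. The non-smooth strategy keeps the first bound and loses the second.

**Theorem 4.1.** *Fix $\alpha\ge0$, $\beta>0$, $\gamma>0$ and $\rho>1$. Over controllable systems with $N=p=1$, horizons and data, the ratios $\|u_\gamma\|_\infty/\|u_0\|_\infty$ and $D_\rho(u_\gamma)/D_\rho(u_0)$ are unbounded.* □

*Proof.* Let $J\ge1$ be an integer, $T=2\pi J$ and $\sigma=1/T$. Consider the oscillator with small negative damping

$$\ddot X-2\sigma\dot X+(1+\sigma^2)X=u.$$

Its adjoint space is spanned by $e^{-\sigma t}\cos t$ and $e^{-\sigma t}\sin t$. Choose the data so that $\bar u=\mathbf 1_{[0,\pi]}$ is exact.

We first show that $\bar u$ is the only exact control of least variation. Put

$$g(t)=e^{-\sigma t}(\cos t+\sigma\sin t)-\tfrac12(1-e^{-\sigma\pi}),\qquad\eta=\tfrac12(1+e^{-\sigma\pi}).$$

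Then $\dot g=-(1+\sigma^2)e^{-\sigma t}\sin t$ belongs to $E$. Also $g(0)=-g(\pi)=\eta$, and $|g|<\eta$ elsewhere on $[0,T]$. Every exact $v$ of finite variation satisfies

$$\int g\,dv=-(\dot g,v)=-(\dot g,\bar u)=2\eta.$$

Hence $V(v)\ge2$. Equality forces $dv$ to be supported in $\{0,\pi\}$, and then $v=\bar u$.

By (3) and Helly's theorem, $u_{\gamma'}\to\bar u$ in $L^1$ as $\gamma'\to\infty$. For large $\gamma'$ we thus have $\|u_{\gamma'}\|_\infty\ge\frac12$. This gives $V_c(u_{\gamma'})\ge2(\frac12-c)_+$, and so $D_\rho(u_{\gamma'})\ge2^{1-\rho}$.

On the other hand, the control

$$v(t)=\frac1J\sum_{j=0}^{J-1}e^{2\pi\sigma j}\,\bar u(t-2\pi j)$$

is exact for the same data, with $\|v\|_\infty\le e/J$ and $V(v)\le2e$. By Theorem 3.1, $\|u_0\|_\infty=O(1/J)$ and $V(u_0)=O(1)$. Since $V_c(u_0)=0$ for $c\ge2\|u_0\|_\infty$,

$$D_\rho(u_0)\le\rho\,(2\|u_0\|_\infty)^{\rho-1}V(u_0)=O(J^{1-\rho}).$$

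Both ratios are therefore as large as we wish for suitable $J$ and $\gamma'$. Multiplying the data by $\gamma/\gamma'$ gives the same ratios for the prescribed weight $\gamma$. ∎

The least variation is obtained by one large stroke, whereas the quadratic control uses many small ones.

## 5. A model for which the gain is of order $N^{3/2}$

We prove the lower bound in Theorem 3.2(i). By Remark 2, it suffices to construct a scalar exponential space of dimension $2N$.

Both here and in Section 6 we adjoin exponentials $e_\lambda(t)=e^{-\lambda t}$ one at a time, on widely separated time scales. Such scales also appear in the extremal examples of [2]. If $r=g-Pg$ is the residual of $g$ for the current space, then the residual after adjoining $e_\lambda$ is

$$\tilde r=r-\frac{(r,e_\lambda)}{\|e_\lambda-Pe_\lambda\|_2^2}\,(e_\lambda-Pe_\lambda). \tag{10}$$

**Step 1: a large boundary value.** Take $T=2\pi$, $m=\lfloor N/3\rfloor\ge1$ and $v=\mathbf 1_{[0,T]}$, so that $V(v)=2$. Start with the space of dimension $2m+1$ spanned by $\cos kt$ and $\sin kt$ for $1\le k\le m$, together with

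$$\varphi(t)=\frac{2\pi e^{-\sqrt m\,t}}{1-e^{-2\pi\sqrt m}}.$$

The Fourier coefficients of $\varphi$ are $1/(\sqrt m+ik)$. Let $w$ be $\varphi$ with the harmonics $1\le|k|\le m$ removed. Then

$$Pv=\frac{(v,w)}{\|w\|_2^2}\,w,\qquad(v,w)=\frac{2\pi}{\sqrt m},\qquad\|w\|_2^2=2\pi\Big(\frac1m+\sum_{k>m}\frac2{m+k^2}\Big)\le\frac{6\pi}m.$$

We have $w(0)-w(2\pi)=2\pi$. By Dirichlet's theorem,

$$\frac{w(0)+w(2\pi)}2=\frac1{\sqrt m}+\sum_{k>m}\frac{2\sqrt m}{m+k^2}>0.$$

So $w(0)>\pi$ and $(Pv)(0)\ge\sqrt m$. The residual $r=v-Pv$ satisfies $|r(0)|\ge\sqrt m-1$.

**Step 2: boundary layers.** As $\lambda\to\infty$, we have $Pe_\lambda=O(1/\lambda)$ in $C^1([0,T])$, and

$$(r,e_\lambda)=\frac{r(0)}\lambda+O(\lambda^{-2}),\qquad\|e_\lambda-Pe_\lambda\|_2^2=\frac1{2\lambda}+O(\lambda^{-2}).$$

By (10), $\tilde r=r-2r(0)e_\lambda+o(1)$ in $W^{1,1}(0,T)$. The derivative of $e_\lambda$ concentrates at $0$, so

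$$\tilde r(0)\to-r(0),\qquad\|\dot{\tilde r}\|_1\to\|\dot r\|_1+2|r(0)|.$$

Repeat this operation $j=2N-2m-1$ times, choosing each new $\lambda$ large enough. We obtain a space of dimension $2N$ for which

$$V(Pv)\ge\|\dot r\|_1\ge2j(\sqrt m-1)-1=\Big(\frac8{3\sqrt3}+o(1)\Big)N^{3/2}.$$

For large $N$ this exceeds $N^{3/2}$. Since $V_*\le2$, the case $\beta=0$ is proved.

**Step 3: the case $\beta>0$.** Keep this space, and let $u^{(\kappa)}$ be the quadratic control in $v+E^\perp$ for $\alpha/\beta=\kappa^2$. For every exact $\tilde v\in C_c^\infty(0,T)$,

$$\|Pv\|_2^2+\|u^{(\kappa)}-Pv\|_2^2=\|u^{(\kappa)}\|_2^2\le\|\tilde v\|_2^2+\kappa^{-2}\|\dot{\tilde v}\|_2^2.$$

By Remark 1, $\tilde v$ can be taken arbitrarily close to $Pv$. Hence $u^{(\kappa)}\to Pv$ in $L^2$ as $\kappa\to\infty$. By lower semicontinuity, $V(u^{(\kappa)})>N^{3/2}$ for large $\kappa$.

A change of the unit of time turns this $\kappa$ into any prescribed positive value. It preserves variations and transforms the space into another exponential space of dimension $2N$. This proves Theorem 3.2(i). ∎

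## 6. A model which gives the constant $4/\pi$

We prove the lower bounds in Theorem 3.2(ii) and (iii), working first on $(0,\infty)$. The letter $C$ denotes absolute constants.

An *all-pass filter of degree $k$* is a function

$$B(z)=\pm\prod_{j=1}^k\frac{z-\lambda_j}{z+\lambda_j},\qquad\operatorname{Re}\lambda_j>0,$$

where the list of the $\lambda_j$ is invariant under conjugation. It is the Laplace transform of a finite real measure $\mu$ on $[0,\infty)$ whose only atom is at $0$. Its step response $S_B(t)=\mu([0,t])$ is bounded and continuous on $[0,\infty)$, with $S_B(0)=B(\infty)$ and $S_B(\infty)=B(0)$.

By the Paley–Wiener theorem, convolution with $\mu$ is an isometry $W_B$ of $L^2(0,\infty)$. Its range is the orthogonal complement of $E_B=\ker\prod_j(\partial_t+\lambda_j)$. The residual of $g\in C_c^\infty(0,\infty)$ with respect to $E_B$ is thus $r=W_BW_B^*g$. Fubini's theorem gives

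$$\int_0^\infty r=B(0)\int_0^\infty g\,S_B,\qquad|B(0)|=1. \tag{11}$$

**Step 1: a residual with a large integral.** Let $m=\lfloor N/\ln^2N\rfloor$, and let $k$ be the least odd integer with $k\ge2m\ln m$. Then $k=O(N/\ln N)$. Lemma A.1 provides a filter $B$ of degree $k$ and a time $s_0>0$ such that $S_B(s_0)\ge\frac1\pi\ln m-C$.

The filter $B_\delta(z)=B(z)B(\delta z)$ has degree $2k$ and step response

$$S_{B_\delta}(t)=\int_{[0,t]}S_B\Big(\frac{t-\tau}\delta\Big)\,d\mu(\tau).$$

As $\delta\to0$, dominated convergence gives

$$S_{B_\delta}(s_0)\to B(0)S_B(s_0),\qquad S_{B_\delta}(\delta s_0)\to B(\infty)S_B(s_0).$$

These limits are opposite, because $k$ is odd. Fix a small $\delta$. Let $v\in C_c^\infty(0,\infty)$ be a sufficiently fine mollification of $\mathbf 1_{[\delta s_0,s_0]}$, and put $g=\dot v$. Then $\|g\|_1=2$. By (11), the residual of $g$ with respect to $E_{B_\delta}$ satisfies

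$$\Big|\int_0^\infty r\Big|\ge\frac2\pi\ln m-C.$$

**Step 2: slow modes.** As $\lambda\to0^+$, the function $Pe_\lambda$ stays bounded in the current space, and

$$(r,e_\lambda)\to\int_0^\infty r,\qquad\|e_\lambda-Pe_\lambda\|_2^2=\frac1{2\lambda}+O(1).$$

By (10), $\tilde r=r-2(\int r)\,\lambda e_\lambda+o(1)$ in $L^1(0,\infty)$. The unit mass of $\lambda e_\lambda$ escapes to infinity, so

$$\int\tilde r\to-\int r,\qquad\|\tilde r\|_1\to\|r\|_1+2\Big|\int r\Big|.$$

After $2N-2k$ such operations we obtain a space $E$ of decaying functions, of dimension $2N$, for which

$$\frac{\|Pg\|_1}{\|g\|_1}\ge(2N-2k)\Big(\frac2\pi\ln m-C\Big)-2\ge\frac4\pi N\ln N-CN\ln\ln N. \tag{12}$$

**Step 3: a finite horizon.** Differentiation is invertible on $E$. For $\kappa=0$, the space $E_\kappa$ of Section 3.3 is therefore $E\oplus\mathbb R$. Let $P_T$ and $P_T'$ be the orthogonal projections of $L^2(0,T)$ onto $E$ and $E\oplus\mathbb R$.

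Complete an $L^2(0,\infty)$-orthonormal basis of $E$ by the constant $T^{-1/2}$. The Gram matrix on $(0,T)$ tends to the identity as $T\to\infty$. So both $P_Tg$ and $P_T'g$ converge pointwise to $Pg$. By Fatou's lemma, both satisfy the final bound in (12) for large $T$, after increasing $C$.

Realize $E$ by a mechanical system, as in Remark 2. Take $\alpha=0$ and data for which $v$ is exact. Then $\dot u_0=P_T'g$ by (9), while $V_*\le\|g\|_1$. This proves Theorem 3.2(ii).

Now take $\beta=0$ and data for which $g$ is exact. Then $u_0=P_Tg$, which proves Theorem 3.2(iii) for $q=1$. The operator $P_T$ has the same norm on $L^\infty$ as on $L^1$, and every bounded function is exact for some data. This gives the case $q=\infty$. ∎

## 7. Conclusions

For a linear controllable system with constant coefficients, the factor by which the variation of the quadratic control can be reduced is bounded in terms of $N$ alone. Its worst-case order is $N^{3/2}$ when $\alpha>0$. When $\alpha=0$, its worst-case value for one control is asymptotic to $\frac4\pi N\ln N$. The quadratic control also has uniform guarantees for amplitude and fatigue, and these can be lost when the variation is added to the cost. A smaller variation therefore does not by itself imply less fatigue.

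The extremal systems of Sections 5 and 6 have widely separated time scales, and the gain may be smaller in restricted classes such as undamped structures. We have not determined the constant in front of $N^{3/2}$, the optimal order for fatigue, or the optimal order for the amplitude when $\beta>0$.

## Appendix. An all-pass filter with a large overshoot

We use two classical results.

*Landau's theorem* [12]. For each $m\ge1$ there is a nonconstant function $f(\zeta)=\sum_jc_j\zeta^j$ with real coefficients, holomorphic and bounded by $1$ in the unit disc, such that

$$c_0+\dots+c_m=\sum_{j=0}^m\binom{-1/2}{j}^2=\frac1\pi\ln m+O(1).$$

*Schur's algorithm* [16]. Consider a function with real coefficients, holomorphic and bounded by $1$ in the disc, which is not a finite Blaschke product. For every $k\ge1$ there is a real Blaschke product of degree $k$ with the same first $k$ Taylor coefficients. It is obtained by keeping the first $k$ Schur parameters, which lie in $(-1,1)$, and setting the next one equal to $1$.

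**Lemma A.1.** *For integers $m\ge2$ and $k\ge2m\ln m$, there are an all-pass filter $B$ of degree $k$ and a time $s_0\in[1,2]$ such that $S_B(s_0)\ge\frac1\pi\ln m-C$, where $C$ is absolute.* □

*Proof.* With Landau's function, put $F(z)=f(e^{-z/m})$. This function is bounded by $1$ for $\operatorname{Re}z>0$. It is periodic and nonconstant, hence not rational. Its step response $S_F(t)=\sum_{j\le mt}c_j$ has Laplace transform $F(z)/z$, and equals $\frac1\pi\ln m+O(1)$ on $[1,1+1/m)$.

Apply Schur's algorithm in the variable $(z-m)/(z+m)$. We obtain an all-pass filter $B$ of degree $k$ such that $F-B$ vanishes to order at least $k$ at $z=m$. By the Schwarz lemma,

$$|F(z)-B(z)|\le2\Big|\frac{z-m}{z+m}\Big|^k.$$

For $z=1+i\omega$ with $|\omega|\le m$, this gives

$$|F(z)-B(z)|^2\le4\Big(1-\frac4{5m}\Big)^k\le\frac4m.$$

For $|\omega|>m$ we use $|F-B|^2\le4$. Plancherel's theorem yields

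$$\int_0^\infty e^{-2t}|S_F-S_B|^2dt=\frac1{2\pi}\int_{\mathbb R}\frac{|(F-B)(1+i\omega)|^2}{1+\omega^2}\,d\omega\le\frac2m+\frac4{\pi m}<\frac4m.$$

Hence $|S_F(s_0)-S_B(s_0)|\le2e^2$ for some $s_0\in[1,1+1/m)$. ∎
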